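\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Dimension-Free Noise Threshold for Gradient-Free Saddle-Point Problems on High-Dimensional $\ell_p$-Balls, $1\le p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dimension-Free Noise Threshold on $\ell_p$-Balls}
\institute{}
\maketitle

\begin{abstract}
Beznosikov, Sadiev and Gasnikov solve stochastic convex-concave problems from pairs of function values with a deterministic error $\Delta$. The error they admit decays with the dimension $n$, and it decays faster when queries cannot leave the feasible set. We determine how far this can be improved on unit $\ell_p$-balls, for fixed $1\le p<2$ and functions that are $1$-Lipschitz in the Euclidean norm. We assume that the accuracy $\varepsilon$ is small, that $n$ exceeds a fixed power of $1/\varepsilon$, and that $\Delta$ is at most a small multiple of $\varepsilon$. The complexity changes at a noise level of order $\Delta_*=\varepsilon^{(2+p)/(2-p)}$. Above this level, every randomized method needs $n^{\Omega(\Delta/\Delta_*)}$ oracle calls, wherever it may query, and $n^{O(\Delta/\Delta_*)}$ calls inside the balls suffice. Below it, the complexity is $1+n\Delta^2$ if an $\varepsilon$-neighbourhood of the balls may be queried and $1+n\Delta^p$ if it may not, both up to a factor $\mathrm{poly}(1/\varepsilon)\log n$.
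\end{abstract}

\section{Introduction}

When the payoff of a game is computed by a simulator or an inner solver, its values carry a systematic error that averaging does not remove. Beznosikov, Sadiev and Gasnikov \cite{BSG} study this situation for the problem
\begin{equation}\label{problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y),
\end{equation}
where $\varphi$ is convex-concave and Lipschitz in the Euclidean norm. They also ask what can be done when $\varphi$ is unavailable outside the feasible set, and they propose to shrink the set. For balls in the $p$-norm, their Table~3 admits an error $\varepsilon^2n^{-1/2-1/q}$ if a neighbourhood may be queried and $\varepsilon^2n^{-1-1/q}$ otherwise. Here $1/p+1/q=1$, the radius and Lipschitz constant are one, and logarithms are omitted. Must the admissible error decay with $n$? And how much is really lost by staying inside the set?

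Dvinskikh et al.\ \cite{DTTG} raised the first level to $\varepsilon^2/\sqrt n$. For minimization on the Euclidean ball with polynomially many queries, the right level is $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ up to logarithms. This is due to Risteski and Li \cite{RL}, following \cite{BLNR,SV}. Pasechnyuk-Vilensky et al.\ \cite{PPTG} give the Euclidean lower bound with explicit dependence on the budget. For $p<2$, Dorn et al.\ \cite{Dorn} prove lower bounds with exact values. Estimators that query only the simplex are studied in \cite{ZM}. We show that with inexact values the range $p<2$ behaves quite differently from $p=2$.

Our lower bounds follow the hiding scheme of \cite{SV,RL,PPTG} with a new family of functions. Our method rests on a classical observation: a convex function is differentiable wherever a smooth function touches it from above \cite{Asplund,BP}. We use a discrete version of it that can be carried out inside the ball.

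\subsection{Our contributions}

Fix $1\le p<2$ and let $\mathcal X=\mathcal Y$ be the unit $\ell_p$-ball. Put
\[
\beta=\frac{2+p}{2-p},\qquad \Delta_*=\varepsilon^\beta .
\]
In this summary $\varepsilon\le c$, $\Delta\le c\varepsilon$ and $n\ge\varepsilon^{-C}$, and all constants depend only on $p$.

First, we prove that for $\Delta\ge c\Delta_*$ every method needs $n^{\Omega(\Delta/\Delta_*)}$ calls. For comparison, placing the Euclidean instances of \cite{RL,PPTG} in about $\varepsilon/\Delta_*$ fixed coordinates gives a bound of the form $\exp(\Omega(\Delta/\Delta_*))$, which does not grow with $n$.

Second, we match this bound, up to a constant in the exponent, by a method that never leaves the balls. In particular, the dimension-free error $c\Delta_*$ is admissible with $\mathrm{poly}(1/\varepsilon)\,n\log n$ calls. A budget $n^a$ improves on it by a factor of only $O(a)$.

Third, for $\Delta\le c\Delta_*$ we determine the complexity up to a factor $\mathrm{poly}(1/\varepsilon)\log n$. It is $1+n\Delta^2$ with a neighbourhood and $1+n\Delta^p$ without one. So, at fixed accuracy, staying inside costs a factor of about $n^{1/p-1/2}$ in the admissible error when the budget is logarithmic. When the budget is quadratic, it costs at most a constant factor.

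\section{Notation and Definitions}

Let $B=\{x\in\R^n:\|x\|_p\le1\}$, and let $B_2$ be the unit Euclidean ball, so that $B\subset B_2$. We write $\mathbf e_i$ for the basis vectors. Lipschitz constants always refer to $\|\cdot\|_2$. We take $\mathcal X=\mathcal Y=B$, $0<\varepsilon\le1$ and $\Delta>0$.

\begin{definition}[Query models]
In the \emph{inner} model $Q=B$ and $s=p$. In the \emph{outer} model $Q=B+\varepsilon B_2$ and $s=2$.
\end{definition}

\begin{definition}[Inexact oracle]
An instance consists of functions $\varphi(z,\xi)$ and $\delta(z)$ on $Q\times Q$ such that
\begin{itemize}
\item $\varphi(\cdot,\xi)$ is $M(\xi)$-Lipschitz, with $\EE M(\xi)^2\le1$;
\item $\varphi=\EE\varphi(\cdot,\xi)$ is convex-concave;
\item $|\delta|\le\Delta$.
\end{itemize}
In one \emph{call} the method chooses two points of $Q\times Q$. It receives $\varphi(z,\xi)+\delta(z)$ at both of them, for one fresh $\xi$.
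\end{definition}

\begin{definition}[Complexity]
$\cN$ is the least number of calls with which some randomized method, on every instance, outputs $(\bar x,\bar y)\in B\times B$ whose gap
\[
\varepsilon_{sad}=\max_{y\in B}\varphi(\bar x,y)-\min_{x\in B}\varphi(x,\bar y)
\]
satisfies $\EE\,\varepsilon_{sad}\le\varepsilon$.
\end{definition}

This is the oracle of \cite{BSG}. For radius $R$ and Lipschitz constant $M$, divide $\varepsilon$ and $\Delta$ by $MR$.

The constructions depend on a positive integer $k$ through
\[
h=k^{-1/p},\qquad\gamma=k^{-1/2},\qquad\rho=k^{1/2-1/p}.
\]
Eventually $\rho$ will be of order $\varepsilon$. We shall often use
\[
h=\rho\gamma,\qquad h\gamma=\rho/k=\rho^\beta,\qquad\gamma^{1-2/q}=\rho,\qquad\rho^{-2}\le k.
\]
For $x\in B$, let $[x]\in B\cap h\Z^n$ be obtained by rounding every coordinate towards zero. It has at most $k$ nonzero coordinates, and
\begin{equation}\label{round}
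\|x-[x]\|_2^2\le\sum_i\min\{h,|x_i|\}^2\le h^{2-p}\|x\|_p^p\le\rho^2 .
\end{equation}
In Sections~\ref{sec:lower} and~\ref{sec:upper} and in the appendix, $C$ denotes absolute constants that may change from line to line.

\section{Main Result}

\subsection{Lower bounds for the non-smooth problem}\label{sec:lower}

We hide a set $S$ of $k$ coordinates in a quadratic. The function is linear in at least half of these coordinates. Which ones are linear depends on the query, so a few large coordinates in $S$ can always be treated as ordinary ones.

For $U\subset\{1,\dots,n\}$ define
\[
\psi_U(x)=\frac1{2\rho}\sum_{i\notin U}x_i^2-\gamma\sum_{i\in U}x_i,
\qquad \omega(x)=5(\|x\|_2-2\rho).
\]
For $|S|=k$ and $\|x\|_2\le4\rho$ put
\[
f_S(x)=\max\Big\{\omega(x),\max_{U\subset S,\ |U|\ge k/2}\psi_U(x)\Big\},
\qquad f_0(x)=\max\{\omega(x),\psi_\emptyset(x)\},
\]
and let $I(x)=\{i:|x_i|>h/k\}$. For $\|x\|_2>4\rho$ put $f_S(x)=f_0(x)=\omega(x)$ and $I(x)=\emptyset$. Note that $f_0\ge0$ and $|I(x)|\le16\rho^2k^2/h^2=16k^3$.

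\begin{lemma}\label{lem:hard}
The function $f_S$ is convex and $5$-Lipschitz on $\R^n$, and $\min_Bf_S\le-\rho/4$. If $1\le A\le k/2$ and $|S\cap I(x)|\le A$, then
\begin{equation}\label{close}
-\frac{3\rho}{2k}\le f_S(x)-f_0(x)\le\frac{2A\rho}{k}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi_U(x)=\psi_\emptyset(x)+\sum_{i\in U}\chi(x_i)$, where
\[
\chi(\tau)=-\gamma\tau-\frac{\tau^2}{2\rho}\le\frac{\rho}{2k}.
\]
On the sphere $\|x\|_2=4\rho$ we have $\psi_U\le8\rho+\rho/2<10\rho=\omega$ for all $U\subset S$. So $f_S=\omega$ near this sphere. Hence $f_S$ is locally convex, and therefore convex. Inside the sphere $\|\nabla\psi_U\|_2^2\le16+1$, which gives the Lipschitz bound.

The point $u=h\sum_{i\in S}\mathbf e_i$ lies in $B$ and has $\|u\|_2=\rho$. Since $\chi(h)=-3\rho/(2k)$, we get $\psi_U(u)\le\rho/2-3\rho/4$ for $|U|\ge k/2$. Also $\omega(u)=-5\rho$. Thus $f_S(u)\le-\rho/4$.

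It suffices to prove \eqref{close} for $\|x\|_2\le4\rho$. For $i\notin I(x)$ we have $|\chi(x_i)|\le3\rho/(2k^2)$. The choice $U=S\setminus I(x)$ gives the left inequality. Every $U\subset S$ satisfies $\sum_{i\in U}\chi(x_i)\le(A+3)\rho/(2k)\le 2A\rho/k$, which gives the right one. \qed
\end{proof}

\begin{theorem}\label{th:large}
Let $12\le k\le n$ and $1\le A\le k/2$ be integers. If $\varepsilon<\rho/80$ and $\Delta\ge A\rho^\beta$, then
\[
4\cN+2\ge\Big(\frac{n}{16k^4}\Big)^{A+1}.
\]
This holds even if queries are allowed anywhere in $\R^n\times\R^n$ and there is no stochastic noise.
\end{theorem}

\begin{proof}
Draw $S$ uniformly among the $k$-element sets, and let $\varphi(x,y,\xi)=f_S(x)/5$. Call $x$ \emph{blind} if $|S\cap I(x)|\le A$. Put $\delta=(f_0-f_S)/5$ at blind points and $\delta=0$ elsewhere. By Lemma~\ref{lem:hard} this is an instance. A fixed $x$ fails to be blind with probability at most
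\[
\binom{k}{A+1}\Big(\frac{|I(x)|}{n}\Big)^{A+1}\le\zeta:=\Big(\frac{16k^4}{n}\Big)^{A+1}.
\]

Fix the internal randomness of a method with $N$ calls, and answer its queries by $f_0/5$. The queries and the output give $2N+1$ points $x$ that do not depend on $S$. If all of them are blind, the run on the true instance is the same. In that case Lemma~\ref{lem:hard} gives
\[
\varepsilon_{sad}\ge\frac15\Big(\frac\rho4-\frac{3\rho}{2k}\Big)\ge\frac{\rho}{40}.
\]
If $(2N+1)\zeta\le1/2$, this happens with probability at least $1/2$. Averaging over the internal randomness, we find an $S$ with $\EE\,\varepsilon_{sad}\ge\rho/80>\varepsilon$. \qed
\end{proof}

For small noise, the usual example with one hidden coordinate turns out to be enough. Here the query model matters.

\begin{theorem}\label{th:small}
If $n\ge12$ and $\varepsilon\le1/16$, then $\cN\ge\frac n4\big(\frac{\Delta}{16\varepsilon}\big)^s$.
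\end{theorem}

\begin{proof}
Let $\varphi(x,y,\xi)=-8\varepsilon x_i$ with $i$ uniform. Choose $\delta$ so that the answer is $0$ whenever $8\varepsilon|x_i|\le\Delta$, and let $\delta=0$ elsewhere. Every $x\in Q$ has $\|x\|_s\le2$, so at most $(16\varepsilon/\Delta)^s$ indices $i$ give a nonzero answer at $x$. A point of $B$ has at most three coordinates above $1/2$.

Compare, as before, with the run in which all answers are $0$. With probability at least $1-2N(16\varepsilon/\Delta)^s/n-3/n$ we have $\bar x_i\le1/2$, and then $\varepsilon_{sad}\ge4\varepsilon$. If $N$ is below the stated bound, this probability exceeds $1/4$. \qed
\end{proof}

\subsection{Admissible Set Analysis}\label{sec:upper}

We now attain these bounds. To find an approximate subgradient of a convex function $F$, we \emph{maximize} $F$ minus a known penalty by local search on a lattice. Where the search stops, the subgradients of $F$ are close to slopes of the penalty. A second penalty term keeps the search near $B$.

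Fix integers $k\ge2$, $1\le A\le k$ and $m\ge1$, and put
\[
\sigma=\frac hm,\qquad\eta=\frac\sigma\gamma\le\rho,\qquad
\theta=A\sigma\gamma=\frac{A\sigma^2}{\eta}=\frac{A\eta}{k}\le\eta .
\]
A \emph{move} is a vector in $\{0,\pm\sigma\}^n$ with at most $A$ nonzero coordinates. Given $x\in B$, define
\[
\Phi(t)=\frac{(t-1)_+^2}{\eta},\qquad P(w)=\frac{\|w-[x]\|_2^2}{\eta}+\Phi(\|w\|_p^p).
\]
The one-sided slopes of $\|\cdot\|_p^p$ at $w$, and their midpoint, are
\[
a_i^+=\frac{|w_i+\sigma|^p-|w_i|^p}{\sigma},\qquad
a_i^-=\frac{|w_i|^p-|w_i-\sigma|^p}{\sigma},\qquad
\bar a=\frac{a^++a^-}{2}.
\]

\begin{algorithm}[ht]
\caption{Approximate subgradient by local search}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x\in B$. Set $w=[x]$.
\For{at most $k$ rounds}
\State For each move $v$ with $\|w+v\|_p^p\le1+\eta$, estimate $F(w+v)-F(w)$ by $D(v)$.
\State If one of them has $D(v)-P(w+v)+P(w)>2\theta$, set $w\gets w+v$.
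\State Otherwise leave the loop.
\EndFor
\State Set $t=\|w\|_p^p$, \ $g_0=2(w-[x])/\eta$, \ $\lambda=\la\bar a,w-x\ra+1-t$.
\State Let $\bar\nu$ be the largest number in $[0,15]$ with $\bar\nu\lambda\le400\rho$.
\State \textbf{Output:} $g=g_0+2\bar\nu\bar a$.
\end{algorithmic}
\end{algorithm}

In the next three lemmas, $F$ is convex and $1$-Lipschitz on $\R^n$, and every estimate $D(v)$ has error at most $\theta$. We write $w$ for the final point, fix $G\in\partial F(w)$, and put $H=G-g_0$.

\begin{lemma}\label{lem:stop}
The point $w\in\sigma\Z^n$ has at most $2k$ nonzero coordinates, and
\begin{equation}\label{near}
\|w-x\|_2\le2\rho,\quad\|w-x\|_\infty\le\frac{5hk}{4A},\quad
t\le1+\eta,\quad\|g_0\|_2\le2,\quad\|H\|_2\le3 .
\end{equation}
Every move $v$ satisfies
\begin{equation}\label{local}
\la H,v\ra\le\Phi(\|w+v\|_p^p)-\Phi(t)+4\theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $W(w')=F(w')-F([x])-P(w')$. Then $W([x])=0$, and with $\tau=\|w'-[x]\|_2$,
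\begin{equation}\label{pot}
W(w')\le\tau-\tau^2/\eta-\Phi(\|w'\|_p^p)\le\eta/4-\Phi(\|w'\|_p^p).
\end{equation}
Each accepted move raises $W$ by more than $\theta$. So at most $\eta/(4\theta)=k/(4A)$ moves are accepted, and the loop ends by its stopping test. This bounds the support of $w$ and gives $\|w-[x]\|_\infty\le hk/(4A)$. Since $W(w)\ge0$, \eqref{pot} gives $\|w-[x]\|_2\le\eta$. Together with \eqref{round} this proves \eqref{near}.

A move tested in the last round has $W(w+v)\le W(w)+3\theta$. An untested move has $W(w+v)<0\le W(w)$ by \eqref{pot}. In both cases
\[
\la G,v\ra\le F(w+v)-F(w)\le P(w+v)-P(w)+3\theta .
\]
Expanding the square in $P$ and using $\|v\|_2^2/\eta\le\theta$ gives \eqref{local}. \qed
\end{proof}

Next we turn \eqref{local} into a Lagrange multiplier rule.

\begin{lemma}\label{lem:mult}
There are $\nu\in[0,15]$ and $a\in\prod_i[a_i^-,a_i^+]$ such that $\nu(1-t)\le40\rho$ and $H=\nu a+r'+r''$, where
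\[
\|r'\|_1\le40A\gamma,\qquad\|r''\|_2\le57,\qquad\|r''\|_q\le57\rho .
\]
\end{lemma}

\begin{proof}
List the $2n$ vectors $\pm\sigma\mathbf e_i$ as $v_j$, and put $\mu_j=\la H,v_j\ra$ and $d_j=\|w+v_j\|_p^p-t$. Since $|w_i|\le2$ and $\sigma\le1$, we have $|a_i^\pm|\le6$ and $|d_j|\le6\sigma$. Consider the concave function
\[
\Psi(\alpha)=\la\alpha,\mu\ra-\Phi(t+\la\alpha,d\ra)+\Phi(t)
\]
on the polytope $\mathcal P=\{\alpha\in[0,1]^{2n}:\sum_j\alpha_j\le A\}$.

The vertices of $\mathcal P$ are $0/1$ vectors. For a vertex $\alpha$, the sum $v=\sum_j\alpha_jv_j$ is a move, and $\|w+v\|_p^p\le t+\la\alpha,d\ra$. Indeed, the increments add over coordinates, and those of two opposite vectors $v_j$ have a nonnegative sum by convexity. Since $\Phi$ is nondecreasing, \eqref{local} gives $\Psi\le4\theta$ at every vertex.

Let $\alpha^*$ maximize $\Psi$. On the slice of $\mathcal P$ where $\la\alpha,d\ra=\la\alpha^*,d\ra$, the function $\Psi$ is affine. So we may take $\alpha^*$ to be an extreme point of the slice, and then it lies on an edge of $\mathcal P$. Along an edge at most two coordinates vary, so $\la\alpha,d\ra$ varies by at most $12\sigma$. As $\Phi'$ is $(2/\eta)$-Lipschitz, comparison with the endpoints gives
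\[
\Psi(\alpha^*)\le4\theta+\frac{(12\sigma)^2}{4\eta}\le40\theta .
\]

Put $\bar t=t+\la\alpha^*,d\ra$ and $\nu=\Phi'(\bar t)\ge0$. By optimality of $\alpha^*$, every $\alpha\in\mathcal P$ satisfies
\begin{equation}\label{dual}
\la\alpha,\mu-\nu d\ra\le\la\alpha^*,\mu-\nu d\ra=\Psi(\alpha^*)-\Gamma\le40\theta-\Gamma,
\end{equation}
where
\[
\Gamma=\Phi(t)-\Phi(\bar t)-\nu(t-\bar t)=\Phi(t)+\nu(1-t)+\eta\nu^2/4\ge0 .
\]
Taking $\alpha=0$ gives $\Gamma\le40\theta\le40\eta$. Hence $\nu(1-t)\le40\rho$. Since $t\le1+\eta$, we also get $\nu^2/4-\nu\le40$, so $\nu\le15$.

Choose $a_i\in[a_i^-,a_i^+]$ to minimize $|H_i-\nu a_i|$, and let $r=H-\nu a$. If $r_i\ne0$, then $\sigma|r_i|=\mu_j-\nu d_j$ for $v_j=\mathrm{sign}(r_i)\sigma\mathbf e_i$. By \eqref{dual}, any $A$ of the numbers $|r_i|$ sum to at most $40\theta/\sigma=40A\gamma$.

Let $r'$ consist of the $A$ entries of $r$ that are largest in absolute value (all entries if $n\le A$), and let $r''=r-r'$. Then $\|r'\|_1\le40A\gamma$ and $\|r''\|_\infty\le40\gamma$. If $w_i=0$, then $0\in[a_i^-,a_i^+]$, so $|r_i|\le|H_i|$. Therefore
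\[
\|r''\|_2^2\le9+2k(40\gamma)^2\le57^2 .
\]
Finally, $\|r''\|_q\le\|r''\|_\infty^{1-2/q}\|r''\|_2^{2/q}\le57\rho$. \qed
\end{proof}

The method knows neither $a$ nor $\nu$, and the box containing $a$ can be wide. Its central symmetry nevertheless allows us to replace $a$ by $2\bar a$.

\begin{lemma}\label{lem:sub}
The output of Algorithm~\ref{alg} satisfies $\|g\|_2\le C\sqrt k$. For all $u\in B\cap h\Z^n$ with $\|u-x\|_\infty\le4A^{-1/p}$,
\begin{equation}\label{subgrad}
F(x)-F(u)\le\la g,x-u\ra+C\rho .
\end{equation}
\end{lemma}

\begin{proof}
We have $\bar a_i=0$ if $w_i=0$, and $|\bar a_i|\le6$ otherwise. This bounds $\|g\|_2$.

Write $r=r'+r''$. By \eqref{near} and convexity,
\begin{equation}\label{start}
F(x)-F(u)\le2\rho+\la G,w-u\ra\le6\rho+\la g_0,x-u\ra+\la r,w-u\ra+\nu\la a,w-u\ra .
\end{equation}
Lemma~\ref{lem:mult}, \eqref{near} and $A^{1-1/p}\gamma\le\rho$ give
\begin{align}
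\sum_i|r_i|\,|w_i-x_i|&\le40A\gamma\cdot\frac{5hk}{4A}+57\cdot2\rho=164\rho,\label{res}\\
\la r,x-u\ra&\le40A\gamma\cdot4A^{-1/p}+57\rho\cdot2\le274\rho .\nonumber
\end{align}
Thus $\la r,w-u\ra\le C\rho$, and only the last term of \eqref{start} remains.

We first show that $\nu\le\bar\nu$. For an integer $j\ge1$, concavity of $\tau\mapsto\tau^{p/2}$ gives
\[
\tfrac14(j+1)^p+\tfrac34(j-1)^p\le(j^2-j+1)^{p/2}\le j^p .
\]
So $0<a_i^-\le a_i^+\le3a_i^-$ when $w_i=j\sigma$. By symmetry, $|\bar a_i|\le2|a_i|$ for every $i$. Using $\nu a=H-r$ and \eqref{res}, we obtain
\[
\nu\lambda\le2\sum_i(|H_i|+|r_i|)\,|w_i-x_i|+\nu(1-t)\le2(6+164)\rho+40\rho\le400\rho .
\]
Hence $\nu\le\bar\nu$.

Now consider the affine function $L(b)=\la b,w-u\ra+1-t$. Since $u-w\in\sigma\Z^n$, every $b$ in the box $\prod_i[a_i^-,a_i^+]$ satisfies $b_i(u_i-w_i)\le|u_i|^p-|w_i|^p$. Summing over $i$ shows that $L\ge0$ on the box. The box contains $2\bar a-a$, so
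\[
L(a)\le L(a)+L(2\bar a-a)=2L(\bar a).
\]
As $L(\bar a)=\la\bar a,x-u\ra+\lambda$, it follows that
\[
\nu\la a,w-u\ra=\nu L(a)+\nu(t-1)\le2\bar\nu L(\bar a)+15\rho\le2\bar\nu\la\bar a,x-u\ra+815\rho .
\]
Substituting into \eqref{start} proves \eqref{subgrad}. \qed
\end{proof}

When the noise is small, one call can test many moves at once. Let $\kappa=1+3\rho$. In the next lemma, $f$ is convex and $1$-Lipschitz on $\R^n$. On $\kappa Q$ it is given by an inexact oracle: $f=\EE f(\cdot,\xi)$ with $M(\xi)$-Lipschitz realizations, and the deterministic error is at most $\Delta$.

\begin{lemma}\label{lem:sparse}
Let $A=1$ and $\Delta\le\theta/8$. There is a convex $1$-Lipschitz function $F$ with $|F-f|\le\rho$ and the following property. For any $w\in(1+\rho)B$ and $0<\zeta\le1/2$, all $2n$ differences $F(w\pm\sigma\mathbf e_i)-F(w)$ can be estimated within $\theta$, with probability at least $1-\zeta$, from
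\[
Ck^2\big(1+n(\sigma/\rho)^s\big)\log(2n/\zeta)
\]
calls at points of $\kappa Q$.
\end{lemma}

\begin{proof}
Put $b=(\rho/\sigma)^s\ge1$ and $\pi=c_0\min\{1,b/n\}/k$, where $c_0$ is a small absolute constant. Let $Z\in\R^n$ have independent coordinates. Each equals $1$ with probability $\pi$, equals $-1$ with probability $\pi$, is uniform on $[-1,1]$ with probability $2\pi$, and is $0$ otherwise. Define $F(w)=\EE f(w+\sigma Z)$. Then $|F-f|\le\sigma\sqrt{4\pi n}\le\sigma\sqrt b\le\rho$.

Draw independent copies $Z,Z'$, and call the pair \emph{good} if each has at most $b+1$ nonzero coordinates. For a good pair $\|\sigma Z\|_s,\|\sigma Z'\|_s\le2\rho$, so $w+\sigma Z$ and $w+\sigma Z'$ lie in $\kappa Q$. We query these two points and let $V$ be the first answer minus the second. For any other pair we make no call and set $V=0$. The estimator for the move $\pm\sigma\mathbf e_i$ is $V\mathbf 1\{Z_i=\pm1\}/\pi$.

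Let $\tilde Z$ be $Z$ with its $i$-th coordinate replaced by $\pm1$. Its law is that of $Z$ given $Z_i=\pm1$. By Lemma~\ref{lem:var} and $\|\tilde Z-Z\|_2\le2$, every $K$-Lipschitz function $\phi$ on $\R^n$ satisfies
\begin{equation}\label{l2}
\big(\EE\,|\phi(w+\sigma\tilde Z)-\phi(w+\sigma Z')|^2\big)^{1/2}\le4\sigma K .
\end{equation}
Apply this to a Lipschitz extension of each $f(\cdot,\xi)$. It shows that the estimator has second moment at most $(4\sigma+2\Delta)^2/\pi\le25\sigma^2/\pi$.

The bias has three sources. The deterministic error contributes at most $2\Delta$. By Markov's inequality, $(\tilde Z,Z')$ fails to be good with probability at most $8\pi n/b$. By \eqref{l2} for $f$ and the Cauchy--Schwarz inequality, this contributes at most $4\sigma\sqrt{8c_0/k}$. Replacing $\tilde Z$ by $Z\pm\mathbf e_i$ contributes at most $\sigma\EE|Z_i|\le4\pi\sigma$. For small $c_0$ the total is at most $\sigma\gamma/2=\theta/2$.

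By Lemma~\ref{lem:mom} and a union bound, $C(k/\pi)\log(2n/\zeta)$ samples estimate all $2n$ means within $\theta/2$. \qed
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0\ge2$ such that the following hold in both query models whenever $C_0\rho\le\varepsilon$.
\begin{enumerate}
\item[(a)] If $\Delta\le\rho^\beta/8$, then $\cN\le Ck^7(1+n\Delta^s)\log(nk)$.
\item[(b)] If $\Delta\le A\rho^\beta/4$ for an integer $1\le A\le k$, then $\cN\le Ck^6(2n+1)^{2A}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) take $A=1$, and let $m$ be the largest integer for which $\sigma\gamma\ge8\Delta$. It exists because $h\gamma=\rho^\beta$, and it gives $\sigma\le16\Delta/\gamma$. In case (b) take $m=1$, so that $\theta=A\rho^\beta\ge4\Delta$.

\textbf{Step 1: the method.} We work with $\varphi_\kappa(z)=\varphi(z/\kappa)$. It can be queried on $\kappa Q\times\kappa Q$, and it differs from $\varphi$ by at most $C\rho$ on $B\times B$. Cover $B$ by the cells
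\[
K_c=\{u\in B:\|u-c\|_\infty\le2A^{-1/p}\},\qquad c\in B\cap2A^{-1/p}\Z^n .
\]
The integer vector $A^{1/p}c/2$ has $\ell_1$-norm at most $A/2$. So the number $J$ of cells is at most $(2n+1)^{\lfloor A/2\rfloor}$, and $J=1$ in case (a).

The two players act for $T=\lceil k(k+\log J)\rceil$ iterations. The $x$-player keeps a point $x_\ell^c\in K_c$ and a weight for each cell, and plays the weighted mean $x_\ell$. Its loss is $f_\ell=\varphi_\kappa(\cdot,y_\ell)$. For the analysis we extend $f_\ell$ to a convex $1$-Lipschitz function on $\R^n$ by the formula $\min_{x'\in\kappa Q}\{f_\ell(x')+\|x-x'\|_2\}$.

In each cell the player runs Algorithm~\ref{alg} at $x^c_\ell$ and makes a projected gradient step with its output. In case (a), $F$ and the estimates come from Lemma~\ref{lem:sparse}. In case (b), $F=f_\ell$, and each move is tested by calls at $w+v$ and $w$. If $J>1$, the weights are updated by the exponential weights rule, using estimates of $f_\ell(x_\ell^c)-f_\ell(0)$ of accuracy $\rho$.

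The $y$-player does the same with the losses $-\varphi_\kappa(x_\ell,\cdot)$. The output is the average of the pairs $(x_\ell,y_\ell)$. Algorithm~\ref{alg} considers only points of $(1+\rho)B$, so all queries are admissible whether or not the estimates are accurate.

\textbf{Step 2: accuracy.} Suppose that all estimates are accurate. Let $u\in B$, and let $K_c$ be a cell containing $[u]$. Then Lemma~\ref{lem:sub} applies to $x_\ell^c$ and $[u]$. Together with $|F-f_\ell|\le\rho$, \eqref{round} and Lemma~\ref{lem:regret}(i), it gives
\[
\sum_{\ell=1}^T\big(f_\ell(x_\ell^c)-f_\ell(u)\big)\le C\sqrt{kT}+C\rho T .
\]
Jensen's inequality and Lemma~\ref{lem:regret}(ii) give
\[
\sum_{\ell=1}^T\big(f_\ell(x_\ell)-f_\ell(x_\ell^c)\big)\le C\sqrt{T\log J}+2\rho T .
\]
Both right-hand sides are at most $C\rho T$, because $\rho^{-2}\le k$. Adding the bounds for the two players, we get
\[
\frac1T\sum_{\ell=1}^T\big(\varphi_\kappa(x_\ell,y)-\varphi_\kappa(x,y_\ell)\big)\le C\rho
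\qquad\text{for all }x,y\in B .
\]
By convexity-concavity, $\varepsilon_{sad}\le C\rho$. The gap never exceeds $3$, so it is enough that all estimates be accurate with probability at least $1-\rho$.

\textbf{Step 3: number of calls.} In case (a) there are at most $2Tk=2k^3$ rounds of local search. We apply Lemma~\ref{lem:sparse} in each of them, with fresh calls and $\zeta=\rho/(2k^3)$. Since $(\sigma/\rho)^s\le(16\Delta/h)^s\le256k^2\Delta^s$, bound (a) follows.

In case (b), the difference of the answers at $w+v$ and $w$ has bias at most $2\Delta\le\theta/2$ and variance at most $Ah^2\le k\theta^2$. For the weights, the bias is at most $\rho/2$ and the variance is at most $1\le k\rho^2$. There are at most $CTJk(2n+1)^A$ estimates. By Lemma~\ref{lem:mom} and a union bound, $Ck^2\log(nk)$ calls suffice for each. As $T\le Ck^2\log(nk)$, the total is at most
\[
Ck^5(2n+1)^{3A/2}\log^2(nk)\le Ck^6(2n+1)^{2A}.
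\]
This proves (b). \qed
\end{proof}

\subsection{Summary of the bounds}

\begin{corollary}\label{cor}
Fix $1\le p<2$. There are $c,C>0$ such that the following hold in both query models for $\varepsilon\le c$ and $n\ge\varepsilon^{-C}$. All constants, including the implicit ones, depend only on $p$.
\begin{enumerate}
\item[(i)] If $0<\Delta\le c\Delta_*$, then
\[
\tfrac15(1+n\Delta^s)\le\cN\le\varepsilon^{-O(1)}(1+n\Delta^s)\log n .
\]
\item[(ii)] If $c\Delta_*\le\Delta\le c\varepsilon$, then $\cN=n^{\Theta(\Delta/\Delta_*)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds take the least $k$ with $C_0\rho\le\varepsilon$. For the lower bounds take the largest $k$ with $\rho>80\varepsilon$. In both cases $\rho=\Theta(\varepsilon)$, $\rho^\beta=\Theta(\Delta_*)$ and $k=\Theta(\varepsilon/\Delta_*)$.

Part (i) follows from Theorem~\ref{th:upper}(a) and from Theorem~\ref{th:small}, which gives $\cN\ge\max\{1,n\Delta^s/4\}$.

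For the upper bound in (ii), use Theorem~\ref{th:upper}(b) with $A=\lceil4\Delta/\rho^\beta\rceil$. This is at most $k$ when $c$ is small. For the lower bound, suppose first that $\Delta\ge\rho^\beta$. Use Theorem~\ref{th:large} with $A=\lfloor\Delta/\rho^\beta\rfloor\le k/2$. For large $C$ we have $16k^4\le\sqrt n$, so $\cN\ge n^{A/2}$. If instead $\Delta<\rho^\beta$, then $\Delta=\Theta(\Delta_*)$, and Theorem~\ref{th:small} gives $\cN\ge\sqrt n$ for large $C$. \qed
\end{proof}

Table~\ref{tab} restates the corollary in terms of the largest admissible error.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & With a neighbourhood & Inside the balls\\ \hline
Sufficient by \cite{BSG} & $n^{-1/2-1/q}$ & $n^{-1-1/q}$\\ \hline
Sufficient by \cite{DTTG} & $n^{-1/2}$ & --\\ \hline
Optimal for $N$ calls, $\log^2n\le N\le n$ & $(N/n)^{1/2}$ & $(N/n)^{1/p}$\\ \hline
Optimal for $n^a$ calls & $\Theta(a\,\varepsilon^\beta)$ & $\Theta(a\,\varepsilon^\beta)$\\ \hline
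\end{tabular}
\caption{Admissible error $\Delta$ for fixed $1\le p<2$, small $\varepsilon$ and large $n$. The first three rows omit logarithms and factors depending on $p$ and $\varepsilon$. The last row holds for $2\le a\le c'\varepsilon^{1-\beta}$, and its constants, including $c'$, depend only on $p$.}\label{tab}
\end{table}

\section{Possible generalizations}

We have not optimized the powers of $k$ in Theorem~\ref{th:upper}, and the exact dependence on $\varepsilon$ in Corollary~\ref{cor}(i) is left open. The dimension required by the corollary grows without bound as $p\to2$. It would be interesting to describe the passage to the Euclidean level of \cite{RL} when $n$ is comparable to $k$.

In the inner model, Lemma~\ref{lem:sub} uses that the constraint is separable and that a zero coordinate can be moved in both directions. Orlicz balls share these properties and are a natural next case. The probability simplex lacks the second property, so our inner-model upper bounds do not cover it.

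\appendix
\section{General facts}

\begin{lemma}[see \cite{Zink,FS}]\label{lem:regret}
The following bounds hold for every sequence, and hence also for adaptively chosen ones.
\begin{enumerate}
\item[(i)] Let $K$ be a compact convex set of Euclidean diameter at most $2$, and let $\|g_\ell\|_2\le\Lambda$. Projected gradient descent on $K$ with step $2/(\Lambda\sqrt T)$ satisfies $\sum_{\ell\le T}\la g_\ell,x_\ell-u\ra\le2\Lambda\sqrt T$ for all $u\in K$.
\item[(ii)] Given $J$ experts with losses in $[-2,2]$, exponential weights with a suitable step has total weighted loss at most that of the best expert plus $C\sqrt{T\log J}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[median of means, see \cite{LM}]\label{lem:mom}
Let $0<\zeta\le1/2$. The mean of a random variable with variance at most $\Sigma^2$ can be estimated within $\tau$, with probability at least $1-\zeta$, from $C(1+\Sigma^2/\tau^2)\log(1/\zeta)$ independent samples.
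\end{lemma}

\begin{lemma}\label{lem:var}
Let $Z$ be the random vector from the proof of Lemma~\ref{lem:sparse}. Every $K$-Lipschitz function $\phi:\R^n\to\R$ satisfies $\mathrm{Var}\,\phi(Z)\le2K^2$.
\end{lemma}

\begin{proof}
Each coordinate of $Z$ is positive with probability $2\pi$ and negative with probability $2\pi$. Its law dominates the measure with constant density $\pi$ on $[-1,1]$. For a smooth function $\phi$ of one variable, the Cauchy--Schwarz inequality therefore gives
\[
\mathrm{Var}\,\phi(Z_1)\le\EE\big(\phi(Z_1)-\phi(0)\big)^2\le2\pi\int_{-1}^1\phi'(\tau)^2\,d\tau\le2\,\EE\,\phi'(Z_1)^2 .
\]
By the Efron--Stein inequality, $\mathrm{Var}\,\phi(Z)\le2\,\EE\|\nabla\phi(Z)\|_2^2$ for smooth $\phi$ on $\R^n$. Every $K$-Lipschitz function is a uniform limit of smooth $K$-Lipschitz functions, which completes the proof. \qed
\end{proof}

\end{document}
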